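\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}

\begin{document}
\title{On the One-Step MLE for a Hidden Telegraph Process: a Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khasminskii and Kutoyants showed that a one-step MLE-process for the switching
rates of a telegraph signal in white noise is consistent and asymptotically
normal. We give a short proof of their theorem. In log-odds coordinates the
filter solves an ordinary differential equation, and one elementary inequality
bounds its parameter derivatives by non-random constants. This replaces the
moment and mixing estimates for the filter, and it removes the restriction on
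the signal-to-noise ratio.
\end{abstract}

\section{Introduction}

We observe a trajectory of
\begin{equation}
\label{model}
\dd X_t=Y(t)\,\dd t+\dd W_t,\qquad 0\leq t\leq T,
\end{equation}
where $W$ is a standard Wiener process and $Y$ is a stationary Markov chain
independent of $W$. The chain takes two known values $y_1\neq y_2$. It leaves
$y_1$ at rate $\lambda$ and $y_2$ at rate $\mu$. The unknown parameter is
$\vartheta=(\lambda,\mu)\in\Theta=(c_0,c_1)^2$, where $0<c_0<c_1$. Subtracting
the initial value, we take $X_0=0$.

Khasminskii and Kutoyants \cite{KK} estimate $\vartheta$ by the method of
moments on $[0,T^\delta]$, $\frac12<\delta<1$, and correct this estimate by one
scoring step based on the later observations. The scoring step goes back to Le
Cam \cite{LC56}; the form used here comes from \cite{KU15} and \cite{Kut17}. See
also the survey \cite{Kut20}. The main result of \cite{KK}, Theorem 2, states
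that the corrected estimator is consistent and asymptotically normal, with the
inverse Fisher information as covariance, provided that
\begin{equation}
\label{M2}
c_0>\tfrac{13}{4}\,(y_1-y_2)^2 .
\end{equation}
This condition is used to bound the moments of stochastic exponentials which
represent the parameter derivatives of the filter. The proof also relies on an
invariant measure for the filter and its derivatives, on a mixing rate for
diffusions, and on a moment inequality for mixing processes.

Other ways to control the filter are known, and they do not need \eqref{M2}.
Chigansky \cite{Ch09} treats the MLE for finite chains by means of the
stochastic flow estimates of \cite{CvH07}, negative moments of the filter and
coupling. Cheng \cite{Ch26} bounds the filter derivatives in $L^q$, and proves
local asymptotic normality, for a large class of hidden switching diffusions,
using conditional moments of the score of the complete data.

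We prove the theorem of \cite{KK}, for the same estimator and without
\eqref{M2}, and we use none of these tools. The point is that, in the linear
equations for the derivatives of the log-odds, \emph{the free terms are at most
a constant times the damping coefficient}. So the derivatives are bounded on
every trajectory (Lemma \ref{L1}). The same equations show directly that the
Fisher information is non-degenerate. Apart from It\^o calculus and basic facts
on ordinary differential equations, we quote only the filtering equation, the
innovation theorem and Birkhoff's ergodic theorem.

Several ingredients are borrowed. The log-odds variable is classical, and it
appears in \cite{KK} in the verification of a mixing condition. The distance
between log-odds is Hilbert's projective metric, which Atar and Zeitouni
\cite{AZ97} brought into filtering. Cohen and Fausti \cite{CF23} use the
cancellation of the noise in these coordinates to obtain pathwise contraction
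and error bounds; our estimate \eqref{forget0} is a weak form of their Theorem
2.2. Forgetting is transferred to derivatives by finite differences in
\cite{Ch26}, Proposition 2.4, and we do the same in Lemma \ref{L2}. Starting the
filter in the remote past is a standard device, see \cite{BRR98}. We prove all
that we need of these facts.

\section{Problem statement and auxiliary results}

Put $b=y_1-y_2$. One dot and two dots denote the gradient and the Hessian in
$\vartheta$. Vectors are columns, $^*$ is transposition and $|\cdot|$ is the
Euclidean norm. The true parameter is $\vartheta_0$, and
$\bar\Theta=[c_0,c_1]^2$. Constants $C$ are non-random and do not depend on any
time variable.

Let $\pi(t,\vartheta)=\Pb_\vartheta(Y(t)=y_1\mid{\cal F}^X_t)$ and
$m(t,\vartheta)=y_2+b\,\pi(t,\vartheta)$, where $({\cal F}_t^X)$ is the
filtration of the observations. Then (\cite{W65}; \cite{LS01}, Theorem 9.1)
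\begin{equation}
\label{wonham}
\dd\pi=[\mu-(\lambda+\mu)\pi]\,\dd t+b\,\pi(1-\pi)\,[\dd X_t-m\,\dd t],
\qquad \pi(0,\vartheta)=\frac{\mu}{\lambda+\mu}.
\end{equation}
The coefficients are locally Lipschitz, so the solution is unique. By the
innovation theorem (\cite{LS01}, Theorem 7.12), the process
\begin{equation}
\label{innov}
\bar W_t=X_t-\int_0^t m(s,\vartheta_0)\,\dd s
\end{equation}
is an $({\cal F}^X_t)$-Wiener process under $\Pb_{\vartheta_0}$.

We shall use two standard properties of the signal.
\begin{enumerate}
\item Let ${\cal G}_t=\sigma(Y(s),W_s:0\leq s\leq t)$. A function $\varphi$ with
$\Ex_\vartheta\varphi(Y(0))=0$ is a multiple of $(\lambda,-\mu)$, which is an
eigenvector of the generator with eigenvalue $-(\lambda+\mu)$. Hence
\begin{equation}
\label{eigen}
\Ex_\vartheta[\varphi(Y(t))\mid{\cal G}_s]=e^{-(\lambda+\mu)(t-s)}\varphi(Y(s)),
\qquad 0\leq s\leq t.
\end{equation}
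In particular, $Y$ has mean $\bar Y$ and covariance $De^{-(\lambda+\mu)|t-s|}$,
where
$$
\bar Y=\frac{\mu y_1+\lambda y_2}{\lambda+\mu},\qquad D=(\bar Y-y_1)(y_2-\bar Y).
$$
\item Extend $Y$ to a stationary chain on $\RR$ and $W$ to an independent
two-sided Wiener process, and define $X$ on $\RR$ by \eqref{model}. The time
shift is mixing for $Y$ and for the increments of $W$, hence also for this
independent pair. So the increments of $X$ are stationary and ergodic.
\end{enumerate}

We now solve \eqref{wonham} path by path. Put
$$
Z_t=b\Bigl[X_t-\Bigl(y_2+\frac b2\Bigr)t\Bigr],\qquad
g(x)=\begin{pmatrix}-1-e^{x}\\ 1+e^{-x}\end{pmatrix},\qquad
p(x)=\frac{1}{1+e^{-x}}.
$$
For a starting time $r\in\RR$ and $\lambda,\mu>0$ define
$\xi_t=\xi^r_t(\vartheta)$ by
\begin{equation}
\label{xi}
\xi_t=\ln\frac{\mu}{\lambda}+\int_r^t\vartheta^*g(\xi_s)\,\dd s+Z_t-Z_r,
\qquad t\geq r.
\end{equation}
For $w=\xi-Z$ this is the ordinary differential equation
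$w'=\vartheta^*g(w+Z_t)$. Its right-hand side is continuous in $t$ and smooth in
$(w,\vartheta)$. It is also decreasing in $w$, which excludes explosion. Thus
$\xi_t^r(\vartheta)$ is uniquely defined for all $t\geq r$, is smooth in
$\vartheta$, and is a measurable function of the increments of $X$ on $[r,t]$.

We have $p'=p(1-p)$, $p''=p'(1-2p)$ and $p'\,\vartheta^*g=\mu-(\lambda+\mu)p$.
By It\^o's formula, therefore, $p(\xi^0_t)$ solves \eqref{wonham}, and
\begin{equation}
\label{m}
m(t,\vartheta)=y_2+b\,p\bigl(\xi^0_t(\vartheta)\bigr).
\end{equation}
We always use this version of $m$. It is defined for all $\vartheta$ at once, so
an estimator can be substituted for $\vartheta$.

\section{Method of moments estimator}

We recall the preliminary estimator of \cite{KK}. For an integer $n\geq1$ let
$$
S_n=\frac1n\sum_{i=0}^{n-1}V_i,\qquad
V_i=\bigl(X_{i+1}-X_i,\ (X_{i+1}-X_i)^2-1\bigr)^*,
$$
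and let
$$
\Phi(\alpha)=\frac1\alpha-\frac{1-e^{-\alpha}}{\alpha^2}
=\int_0^1(1-s)e^{-\alpha s}\,\dd s .
$$
Denote by $\beta(x,z)$ the root $\alpha\in[2c_0,2c_1]$ of the equation
\begin{equation}
\label{root}
z=x^2+2(x-y_1)(y_2-x)\,\Phi(\alpha)
\end{equation}
if there is exactly one such root, and put $\beta(x,z)=c_0+c_1$ otherwise. The
estimator is
$$
\hat\vartheta_n=G(S_n),\qquad
G(x,z)=\frac{\beta(x,z)}{y_2-y_1}\,(x-y_1,\ y_2-x)^*.
$$
For non-integer $T\geq1$ we put $\hat\vartheta_T=\hat\vartheta_{\lfloor T\rfloor}$.

\begin{theorem}
\label{T1}
For every compact $K\subset\Theta$ there is a constant $C$ such that
$\Ex_\vartheta|\hat\vartheta_T-\vartheta|^2\leq C/T$ for all $\vartheta\in K$
and $T\geq1$.
\end{theorem}

{\bf Proof.} The sequence $(V_i)$ is stationary and
$\Ex_\vartheta|V_0|^2\leq C$. The mean and covariance of $Y$ give
$$
\bar S(\vartheta):=\Ex_\vartheta V_0
=\bigl(\bar Y,\ \bar Y^2+2D\,\Phi(\lambda+\mu)\bigr)^*.
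$$
By the Markov property, $\Ex_\vartheta[V_j-\bar S\mid{\cal G}_j]$ is a bounded
centered function of $Y(j)$. As $V_i$ is ${\cal G}_{i+1}$-measurable,
\eqref{eigen} gives
$|\Ex_\vartheta(V_i-\bar S)^*(V_j-\bar S)|\leq Ce^{-2c_0(j-i-1)}$ for $j>i$.
Summing, we obtain $\Ex_\vartheta|S_n-\bar S(\vartheta)|^2\leq C/n$.

At $(x,z)=\bar S(\vartheta)$ the root of \eqref{root} is
$\lambda+\mu\in(2c_0,2c_1)$, so $G(\bar S(\vartheta))=\vartheta$. Since $D>0$
and $\Phi'<0$, the map $G$ is smooth in a neighborhood of the compact set
$\bar S(K)$. Moreover $|G(v)|\leq C(1+|v|)$ everywhere. These two facts give
$|G(v)-\vartheta|\leq C|v-\bar S(\vartheta)|$ for all $v\in\RR^2$ and
$\vartheta\in K$. Take $v=S_n$. The theorem is proved.

In \cite{KK} the range $[2c_0,2c_1]$ for the root appears in the proof rather
than in the definition. Admitting all positive roots does not change $G$ near
$\bar S(\vartheta_0)$. It thus changes $\hat\vartheta_T$ only with probability
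tending to zero, and the next theorem holds under either convention.

\section{One-step MLE}

For $T^\delta<t\leq T$ the one-step MLE-process of \cite{KK} is
\begin{equation}
\label{os}
\vartheta^\star_{t,T}=\hat\vartheta_{T^\delta}
+\frac1t\,\II_t(\hat\vartheta_{T^\delta})^{-1}
\int_{T^\delta}^t\dot m(s,\hat\vartheta_{T^\delta})
\bigl[\dd X_s-m(s,\hat\vartheta_{T^\delta})\,\dd s\bigr],
\end{equation}
where
$$
\II_t(\vartheta)=\frac1t\int_{T^\delta}^t
\dot m(s,\vartheta)\,\dot m(s,\vartheta)^*\,\dd s .
$$
The integrand in \eqref{os} is adapted, because $\hat\vartheta_{T^\delta}$ is
${\cal F}^X_{T^\delta}$-measurable. If $\hat\vartheta_{T^\delta}$ has a
non-positive coordinate, or if the matrix is singular, $\vartheta^\star_{t,T}$
may be given any value. The proof shows that the probability of this tends to
zero.

\begin{theorem}
\label{T2}
Let $\vartheta_0\in\Theta$ and $\delta\in(\frac12,1)$. The Fisher information
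matrix
\begin{equation}
\label{fisher}
\II(\vartheta_0)=\lim_{t\to\infty}
\Ex_{\vartheta_0}\,\dot m(t,\vartheta_0)\,\dot m(t,\vartheta_0)^*
\end{equation}
exists and is positive definite. For every $\tau\in(0,1]$, as $T\to\infty$, we
have $\vartheta^\star_{\tau T,T}\to\vartheta_0$ in
$\Pb_{\vartheta_0}$-probability and
\begin{equation}
\label{an}
\sqrt{\tau T}\,\bigl(\vartheta^\star_{\tau T,T}-\vartheta_0\bigr)
\Longrightarrow{\cal N}\bigl(0,\II(\vartheta_0)^{-1}\bigr).
\end{equation}
\end{theorem}

The proof rests on three lemmas. The first two are deterministic: they hold for
every continuous path $Z$.

\begin{lemma}
\label{L1}
For all $\vartheta\in\bar\Theta$ and $t\geq r$ we have
$|\dot\xi^r_t(\vartheta)|+|\ddot\xi^r_t(\vartheta)|\leq C$. Consequently,
\begin{equation}
\label{bound}
|\dot m(t,\vartheta)|+|\ddot m(t,\vartheta)|\leq C,
\qquad \vartheta\in\bar\Theta,\quad t\geq0 .
\end{equation}
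\end{lemma}

{\bf Proof.} Put $a_t=-\vartheta^*g'(\xi_t)=\lambda e^{\xi_t}+\mu e^{-\xi_t}$.
Since $Z$ does not depend on $\vartheta$, differentiation of \eqref{xi} gives
\begin{align}
\label{d1}
\frac{\dd}{\dd t}\dot\xi&=-a\,\dot\xi+g(\xi),\\
\label{d2}
\frac{\dd}{\dd t}\ddot\xi&=-a\,\ddot\xi+g'(\xi)\,\dot\xi^*+\dot\xi\,g'(\xi)^*
+\bigl(\vartheta^*g''(\xi)\bigr)\,\dot\xi\,\dot\xi^* .
\end{align}
The initial values are derivatives of $\ln(\mu/\lambda)$, and they are bounded
on $\bar\Theta$. Each coordinate of $g(x)$, $g'(x)$ and $g''(x)$ is at most
$2(e^x+e^{-x})$ in absolute value, so
\begin{equation}
\label{key}
|g(\xi_t)|+|g'(\xi_t)|+|g''(\xi_t)|\leq C\,a_t .
\end{equation}
Now, if $u'=-au+f$ with $|f_t|\leq La_t$ and $|u_r|\leq L$, then
$$
|u_t|\leq L\,e^{-\int_r^t a}+L\int_r^t a_s\,e^{-\int_s^t a}\,\dd s=L .
$$
By \eqref{key} this applies to \eqref{d1} and bounds $\dot\xi$. It then applies
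to \eqref{d2} and bounds $\ddot\xi$. Finally, \eqref{bound} follows from
\eqref{m}, because $p'$ and $p''$ are bounded.

\begin{lemma}
\label{L2}
For all $\vartheta\in\bar\Theta$ and $q\leq r\leq t-1$,
\begin{equation}
\label{forget}
|\xi^q_t-\xi^r_t|+|\dot\xi^q_t-\dot\xi^r_t|\leq C\,(t-r)^{-1/2}.
\end{equation}
\end{lemma}

{\bf Proof.} Let $\rho=\xi^q-\xi^r$ and $\bar\xi=(\xi^q+\xi^r)/2$. The noise
cancels in $\rho$, and on $[r,\infty)$
$$
\frac{\dd\rho}{\dd t}
=-2\bigl(\lambda e^{\bar\xi}+\mu e^{-\bar\xi}\bigr)\sinh\frac{\rho}{2}.
$$
The bracket is at least $2c_0$, and $\sinh x\geq x^2/2$ for $x\geq0$. If
$\rho_t\neq0$, then $\rho$ has no zero on $[r,t]$ by uniqueness, and the time
derivative of $1/|\rho|$ is at least $c_0/2$ there. Hence in all cases
\begin{equation}
\label{forget0}
|\rho_t(\vartheta)|\leq\frac{2}{c_0(t-r)},\qquad\vartheta\in\bar\Theta .
\end{equation}
Let $h=\frac12(c_1-c_0)(t-r)^{-1/2}$. For each coordinate vector $e_i$, one of
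the points $\vartheta\pm he_i$ lies in $\bar\Theta$. Taylor's formula,
\eqref{forget0} and Lemma \ref{L1} give
$$
|e_i^*\dot\rho_t(\vartheta)|\leq\frac2h\,\sup_{\bar\Theta}|\rho_t|
+\frac h2\,\sup_{\bar\Theta}|\ddot\rho_t|\leq C\,(t-r)^{-1/2}.
$$

\begin{lemma}
\label{L3}
The limit \eqref{fisher} exists and is positive definite. Moreover,
$\Pb_{\vartheta_0}$-almost surely,
$$
\JJ_t:=\frac1t\int_0^t\dot m(s,\vartheta_0)\,\dot m(s,\vartheta_0)^*\,\dd s
\longrightarrow\II(\vartheta_0),\qquad t\to\infty .
$$
\end{lemma}

{\bf Proof.} Take $\vartheta=\vartheta_0$. By Lemma \ref{L2} the limit
$$
(\tilde\xi_t,\tilde u_t)=\lim_{q\to-\infty}(\xi^q_t,\dot\xi^q_t)
$$
exists, locally uniformly in $t$. It is a measurable function of
$(X_{t+s}-X_t)_{s\leq0}$, the same function for all $t$, so it is a stationary
ergodic process. Put $\psi_t=b\,p'(\tilde\xi_t)\,\tilde u_t$. This process is
bounded by Lemma \ref{L1}. By \eqref{m} and \eqref{forget} with $r=0$, we have
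$|\dot m(t,\vartheta_0)-\psi_t|\leq Ct^{-1/2}$ for $t\geq1$. Hence
\eqref{fisher} holds with $\II(\vartheta_0)=\Ex_{\vartheta_0}\psi_0\psi_0^*$,
and $\JJ_t\to\II(\vartheta_0)$ by Birkhoff's theorem.

Suppose that $v^*\II(\vartheta_0)v=0$ for some $v\neq0$. Since $bp'$ never
vanishes, stationarity and continuity imply that, almost surely,
$v^*\tilde u_t=0$ for all $t$. The integrated form of \eqref{d1} passes to the
limit $q\to-\infty$, and it then gives $v^*g(\tilde\xi_t)=0$ for all $t$. The
function
$$
v^*g(x)=(1+e^{-x})(v_2-v_1e^{x})
$$
has at most one zero, so $\tilde\xi$ is constant in time. But \eqref{xi} gives
$$
Z_t=\tilde\xi_t-\tilde\xi_0-\int_0^t\vartheta_0^*g(\tilde\xi_s)\,\dd s ,
$$
so $Z$ is then linear in $t$. This is impossible, because its quadratic
variation is $b^2t>0$.

\bigskip

{\bf Proof of Theorem \ref{T2}.} Let $t=\tau T>T^\delta$. Let $\hat\vartheta$ be
the point of $\bar\Theta$ nearest to $\hat\vartheta_{T^\delta}$, and put
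$\varepsilon=|\hat\vartheta-\vartheta_0|$. By Theorem \ref{T1},
$\Ex_{\vartheta_0}\varepsilon^2\leq CT^{-\delta}$, and
$\hat\vartheta=\hat\vartheta_{T^\delta}$ with probability tending to one. So we
may use $\hat\vartheta$ in \eqref{os}.

By \eqref{bound}, $|\II_t(\hat\vartheta)-\JJ_t|\leq C(\varepsilon+T^\delta/t)$.
Hence $\II_t(\hat\vartheta)\to\II(\vartheta_0)$ in probability by Lemma
\ref{L3}, and $\II_t(\hat\vartheta)$ is invertible with probability tending to
one. On this event, \eqref{innov} and \eqref{os} give the identity
\begin{equation}
\label{ident}
\II_t(\hat\vartheta)\,\sqrt t\,\bigl(\vartheta^\star_{t,T}-\vartheta_0\bigr)
=\frac1{\sqrt t}\int_{T^\delta}^t\dot m(s,\hat\vartheta)\,\dd\bar W_s
+\frac1{\sqrt t}\int_{T^\delta}^t\dot m(s,\hat\vartheta)\,R_s\,\dd s,
\end{equation}
where
$$
R_s=m(s,\vartheta_0)-m(s,\hat\vartheta)
-\dot m(s,\hat\vartheta)^*(\vartheta_0-\hat\vartheta).
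$$
By \eqref{bound}, $|R_s|\leq C\varepsilon^2$. So the last term in \eqref{ident}
has $L^1$-norm at most $CT^{1/2-\delta}\to0$. By \eqref{bound} and the It\^o
isometry, the first term on the right differs from
$$
\Delta_t=\frac1{\sqrt t}\int_0^t\dot m(s,\vartheta_0)\,\dd\bar W_s
$$
by a vector with second moment at most
$C(\Ex_{\vartheta_0}\varepsilon^2+T^\delta/t)\to0$.

The integrand in $\Delta_t$ is bounded, so for every $v\in\RR^2$ the exponential
martingale gives
$$
\Ex_{\vartheta_0}\exp\Bigl\{{\rm i}\,v^*\Delta_t+\tfrac12\,v^*\JJ_tv\Bigr\}=1 .
$$
As $\JJ_t$ is bounded and converges to $\II(\vartheta_0)$, dominated convergence
shows that
$\Ex_{\vartheta_0}e^{{\rm i}v^*\Delta_t}\to e^{-v^*\II(\vartheta_0)v/2}$. Thus
$\Delta_t\Longrightarrow{\cal N}(0,\II(\vartheta_0))$, and
\begin{equation}
\label{lin}
\sqrt t\,\bigl(\vartheta^\star_{t,T}-\vartheta_0\bigr)
=\II(\vartheta_0)^{-1}\Delta_t+o_{\Pb}(1).
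\end{equation}
This proves \eqref{an}, and consistency follows from \eqref{an}. The theorem is
proved.

\section{Discussions}

The same bounds explain why the limit covariance is optimal. Fix $v\in\RR^2$ and
put $f_s=m(s,\vartheta_0+v/\sqrt t)-m(s,\vartheta_0)$. By \eqref{bound},
$f_s=v^*\dot m(s,\vartheta_0)/\sqrt t+O(1/t)$, uniformly in $s$ and in the
trajectory. By Girsanov's theorem and Lemma \ref{L3}, the log-likelihood ratio
of these two parameter values on $[0,t]$ equals
$$
\int_0^tf_s\,\dd\bar W_s-\frac12\int_0^tf_s^2\,\dd s
=v^*\Delta_t-\frac12\,v^*\II(\vartheta_0)v+o_{\Pb}(1).
$$
So the model is locally asymptotically normal, and \eqref{lin} is the usual
expansion of an asymptotically efficient estimator in such a model \cite{IH81}.

The levels $y_1,y_2$ enter \eqref{xi} only through $Z$, and Lemmas \ref{L1} and
\ref{L2} hold for every $Z$. This is why no condition like \eqref{M2} arises.
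The argument does use that the log-odds is a scalar and that only the rates are
unknown. We make no claim for chains with more states or with unknown levels.

\end{document}
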